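\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{tikz}
\usepackage{framed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ZT}{\mathsf{Z}_{\mathrm{T}}}
\newcommand{\ZF}{\mathsf{Z}_{\mathrm{F}}}
\newcommand{\shP}{\textup{$\sharp$\textsf{P}}}
\DeclareMathOperator{\per}{per}

\title{Spanning Tree Constrained Determinantal Point Processes\\
are Hard to Evaluate: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

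\begin{document}
\maketitle

\begin{abstract}
Matsuoka and Ohsaka proved that the normalizing constant of a spanning-tree
determinantal point process is \shP-hard, even for a graph and a $(0,1)$-matrix
of treewidth $2$. Their proof depends on the hardness of counting perfect
matchings in $3$-regular bipartite graphs. We remove this step by encoding an
arbitrary $(0,1)$-permanent with one path per row and one cycle per column.
The matrix then has treewidth at most $1$, which is optimal. We also replace
their approximation-preserving reduction from the mixed discriminant by an
exact identity, and derive both of their results on forests from one inequality.
\end{abstract}

\section{Introduction}
A positive semi-definite matrix $\mat{A}$ indexed by a finite set $E$ gives each
$S\subseteq E$ the nonnegative weight $\det(\mat{A}_S)$, where $\mat{A}_S$ is
the principal submatrix on $S$. Normalizing these weights yields a
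\emph{determinantal point process (DPP)}. The normalizing constant is easy to
compute, by the standard expansion (see, e.g., \cite{KT12})
\begin{align}\label{eq:all}
  \sum_{S\subseteq E}\det(\mat{A}_S)=\det(\mat{A}+\mat{I}).
\end{align}
Restricting the admissible sets can make the sum hard, as Celis et
al.~\cite{CDKSV17} showed for partition constraints.

This note concerns the two constraints studied by Matsuoka and
Ohsaka~\cite{MO21}. Let $G=(V,E)$ be a simple, undirected graph. Write $\calT$
for its spanning trees and $\calF$ for its forests, both viewed as edge sets.
The normalizing constants of the \emph{spanning-tree DPP} and the
\emph{forest DPP} are
\begin{align*}
  \ZT(\mat{A},G)=\sum_{S\in\calT}\det(\mat{A}_S)
  \quad\text{and}\quad
  \ZF(\mat{A},G)=\sum_{S\in\calF}\det(\mat{A}_S).
\end{align*}
Our aim is a simpler proof of the main theorem of \cite{MO21}, the
\shP-hardness of $\ZT$. We also reprove the other three results of that paper.
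Apart from textbook linear algebra, the proofs use only Valiant's
theorem~\cite{Val79}: \emph{computing the permanent
$\per(\mat{M})=\sum_\sigma\prod_i M_{i,\sigma(i)}$ of a square $(0,1)$-matrix
$\mat{M}$ is \shP-hard.}

\subsection{Our Contributions}

\paragraph{\shP-hardness without Degree Reduction.}
The \emph{treewidth} of a symmetric matrix is that of the graph whose edges are
its nonzero off-diagonal positions. The next two statements contain Theorem~1
and Corollary~2 of \cite{MO21}, which treat matrices of treewidth $2$. They are
proved in Sections~\ref{sec:st-hard} and~\ref{sec:fo-hard}.

\begin{theorem}\label{thm:st-hard}
Computing $\ZT(\mat{A},G)$ is \shP-hard, even for simple graphs $G$ of
treewidth $2$ and positive semi-definite $(0,1)$-matrices $\mat{A}$ of
treewidth at most $1$. It is also \shP-hard if $\mat{A}$ is instead required to
have treewidth exactly $2$.
\end{theorem}

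\begin{corollary}\label{cor:fo-hard}
Computing $\ZF(\mat{A},G)$ is \shP-hard, even for simple graphs $G$ of
treewidth $2$ and positive semi-definite integer matrices $\mat{A}$ of
treewidth at most $1$ (or exactly $2$).
\end{corollary}

The reduction in \cite{MO21} starts from a bipartite graph. To prevent a vertex
of degree $d$ from being matched twice, it uses a $d\times d$ all-ones block of
$\mat{A}$, which has treewidth $d-1$. The treewidth bound therefore rests on a
second reduction, by Dagum and Luby~\cite{DL92}, showing that perfect matchings
remain hard to count in $3$-regular bipartite graphs. We let $G$ impose this
constraint. A spanning tree omits just one edge of a cycle attached at a single
vertex, \emph{however long the cycle is}. Blocks of size two then suffice for
all degrees, and the second reduction disappears.

Forbidding choices by all-ones blocks is an idea we keep from \cite{MO21}, and
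our paths with spokes do the job of its $K_{2,d}$ gadgets. Our cycles are an
instance of a known device of matroid theory, which pairs each element with its
copy in a dual matroid; see, e.g., Harvey, Kir\'aly, and Lau~\cite{HKL11}.
Related hardness results concern mixed discriminants of rank-two
matrices~\cite{Gur05} and the packing of spanning trees that avoid prescribed
pairs of edges~\cite{BCK22}.

\begin{remark}
The bounds $1$ for $\mat{A}$ and $2$ for $G$ in Theorem~\ref{thm:st-hard} are
tight. If $\mat{A}$ has treewidth $0$, it is diagonal, and the weighted
matrix-tree theorem computes $\ZT$ in polynomial time. If $G$ has treewidth at
most $1$, it has at most one spanning tree.
\end{remark}

\paragraph{Exact Reduction from Mixed Discriminant.}
We use the usual notions of approximate counting~\cite{DGGJ04}.

\begin{definition}
An \emph{FPRAS} for a nonnegative function $f$ is a randomized algorithm that,
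given $x$ and $\epsilon\in(0,1)$, runs in time polynomial in $|x|$ and
$1/\epsilon$ and, with probability at least $\frac34$, returns a number in
$[\rme^{-\epsilon}f(x),\rme^{\epsilon}f(x)]$.
\end{definition}

\begin{definition}
A function $f$ is \emph{AP-reducible} to $g$ if some oracle algorithm meets this
accuracy guarantee for $f$ whenever its oracle meets it for $g$. Its running
time and the inverse tolerances of its queries must be polynomial in $|x|$ and
$1/\epsilon$.
\end{definition}

For positive semi-definite $\mat{K}^1,\dots,\mat{K}^n\in\bbQ^{n\times n}$, the
\emph{mixed discriminant} $D(\mat{K}^1,\dots,\mat{K}^n)$ is the coefficient of
$x_1\cdots x_n$ in $\det(x_1\mat{K}^1+\dots+x_n\mat{K}^n)$. The following
statements contain Theorems~6 and~7 of \cite{MO21}. They are proved in
Sections~\ref{sec:st-ap} and~\ref{sec:fo-ap}.

\begin{theorem}\label{thm:st-ap}
From $\mat{K}^1,\dots,\mat{K}^n$ one can construct in polynomial time a simple
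graph $G$ and a rational positive semi-definite matrix $\mat{A}$ with
$\ZT(\mat{A},G)=D(\mat{K}^1,\dots,\mat{K}^n)$. In particular, $D$ is
AP-reducible to $\ZT$.
\end{theorem}

\begin{theorem}\label{thm:fo-ap}
There is an AP-reduction from $D$ to $\ZF$ that makes one oracle call.
\end{theorem}

Like \cite{MO21}, we start from the rank-one expansion of $D$ used by Celis et
al.~\cite{CDKSV17}, which we derive below. The reduction to $\ZT$ in \cite{MO21}
then suppresses unwanted trees by a Hadamard product, chooses its parameter by
matroid intersection, and bounds the error. These steps can all be dropped,
because the unwanted trees already have weight zero for reasons of rank.
(Compare \cite[Theorem~7.1]{OM21}, where fixing the size simplifies a reduction
to products of DPPs.) For forests we borrow from \cite{MO21} the scaling of
$\mat{A}$ and the use of Eq.~\eqref{eq:all} as an error bound. Integrality then
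replaces both interpolation and matroid intersection.

Chen and Liu~\cite[Appendix~C.5]{CL26} recently gave an FPRAS for $D$. Hence
these reductions are no longer evidence against approximability, and their mere
existence also follows from that much deeper result. We make no use of it.

\section{Proof of Theorem~\ref{thm:st-hard}}\label{sec:st-hard}

Let $\mat{M}$ be an $n\times n$ $(0,1)$-matrix, where we may assume $n\ge3$.
Build a simple graph $G$ from a vertex $r$ by adding the following, with new
vertices for each cycle and each path (Figure~\ref{fig:constr}):
\begin{itemize}
  \item for each column $j$, a cycle $C_j$ through $r$ with $n$ edges
        $c_{1,j},\dots,c_{n,j}$;
  \item for each row $i$, a path $P_i$ with $n$ vertices
        $v_{i,1},\dots,v_{i,n}$, and a \emph{spoke} $s_{i,j}=(r,v_{i,j})$ for
        every $j$ with $M_{i,j}=1$.
\end{itemize}
For each spoke $s_{i,j}$, call $\{s_{i,j},c_{i,j}\}$ a \emph{pair}. Let
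$\mat{A}$ be block diagonal, with the block
$\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$ on each pair and the
block $[1]$ on each remaining edge. Then $\mat{A}$ is positive semi-definite,
and $\det(\mat{A}_S)$ is $0$ if $S$ contains a pair and $1$ otherwise. So
$\ZT(\mat{A},G)$ counts the pair-free spanning trees.

\begin{figure}[tbp]
\centering
\begin{tikzpicture}[dot/.style={circle,fill,inner sep=1.8pt},
                    tree/.style={line width=2pt}]
\node[dot,label=above:$r$] (r) at (0,0) {};
\node[dot,label=left:{$v_{3,1}$}] (v1) at (-4,1.5) {};
\node[dot,label=left:{$v_{3,2}$}] (v2) at (-4,0.5) {};
\node[dot,label=left:{$v_{3,3}$}] (v3) at (-4,-0.5) {};
\node[dot,label=left:{$v_{3,4}$}] (v4) at (-4,-1.5) {};
\draw[tree] (v1)--(v2)--(v3)--(v4);
\draw (r)--node[above,pos=0.6]{$s_{3,1}$}(v1);
\draw[tree] (r)--node[below,pos=0.65]{$s_{3,2}$}(v2);
\draw (r)--node[below,pos=0.6]{$s_{3,4}$}(v4);
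\node at (-5.5,0) {$P_3$};
\node[dot] (a) at (2,1.3) {};
\node[dot] (b) at (4,0) {};
\node[dot] (c) at (2,-1.3) {};
\draw[tree] (r)--node[above left]{$c_{1,2}$}(a);
\draw[tree] (a)--node[above right]{$c_{2,2}$}(b);
\draw (b)--node[below right]{$c_{3,2}$}(c);
\draw[tree] (c)--node[below left]{$c_{4,2}$}(r);
\node at (2,0) {$C_2$};
\end{tikzpicture}
\caption{Row $3$, equal to $(1,1,0,1)$, and column $2$ of a $4\times4$ matrix.
A pair-free tree (bold) that uses $s_{3,2}$ omits $c_{3,2}$. It must then keep
the rest of $C_2$, which excludes every other spoke of column $2$.}
\label{fig:constr}
\end{figure}

\begin{claim}\label{claim:per}
$\ZT(\mat{A},G)=\per(\mat{M})$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:per}]
Let $S$ be a pair-free spanning tree. It reaches every $P_i$, so it has
\emph{at least one spoke in each row}. It omits exactly one edge of every $C_j$,
since $C_j$ meets the rest of $G$ only in $r$; so it has \emph{at most one spoke
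in each column}. Its spokes are therefore
$s_{1,\sigma(1)},\dots,s_{n,\sigma(n)}$ for a permutation $\sigma$ with
$\prod_i M_{i,\sigma(i)}=1$.

Conversely, each such $\sigma$ comes from exactly one pair-free spanning tree.
With these spokes we are forced to take all path edges, and all cycle edges
other than $c_{1,\sigma(1)},\dots,c_{n,\sigma(n)}$. This set is pair-free. It is
a spanning tree because each cycle loses one edge and each path hangs from $r$
by one spoke.
\end{proof}

Hardness now follows from Valiant's theorem, and it remains to check the
treewidths. The nonzero off-diagonal positions of $\mat{A}$ form a matching, so
$\mat{A}$ has treewidth at most $1$. The graph $G$ has a cycle and $G-r$ is a
forest, so $G$ has treewidth $2$. To give $\mat{A}$ treewidth exactly $2$, add a
path on three new vertices, all joined to $r$. Put the $3\times3$ all-ones block
on the new spokes and $[1]$ on each new path edge. A tree of nonzero weight uses
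exactly one new spoke and the whole new path, so $\ZT$ is tripled.
\qed

\section{Proof of Corollary~\ref{cor:fo-hard}}\label{sec:fo-hard}

Let $G$ be any graph with $k+1$ vertices, let $\mat{A}$ be positive
semi-definite, and let $t\ge1$. A forest of $G$ has $k$ edges if it is a
spanning tree and fewer otherwise. By Eq.~\eqref{eq:all},
\begin{align}\label{eq:scale}
  0\;\le\;\frac{\ZF(t\mat{A},G)}{t^k}-\ZT(\mat{A},G)
  \;=\sum_{S\in\calF:\,|S|<k}t^{|S|-k}\det(\mat{A}_S)
  \;\le\;\frac{\det(\mat{A}+\mat{I})}{t}.
\end{align}
For the instances of Theorem~\ref{thm:st-hard}, $\ZT(\mat{A},G)$ is an integer.
Taking $t=\det(\mat{A}+\mat{I})+1$, which is computable in polynomial time, we
get $\ZT(\mat{A},G)=\lfloor\ZF(t\mat{A},G)/t^k\rfloor$. The integer matrix
$t\mat{A}$ is positive semi-definite and has the same treewidth as $\mat{A}$.
\qed

\section{Proof of Theorem~\ref{thm:st-ap}}\label{sec:st-ap}

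We first write, in polynomial time,
\begin{align*}
  \mat{K}^i=\sum_{v\in V_i}\mat{u}_v\mat{u}_v^\top
  \qquad\text{with }\mat{u}_v\in\bbQ^n,
\end{align*}
where $V_1,\dots,V_n$ are disjoint nonempty index sets. Symmetric Gaussian
elimination, which takes polynomial time~\cite{Edm67}, expresses $\mat{K}^i$ as
a sum of at most $n$ terms $\frac ab\mat{w}\mat{w}^\top$ with
$\mat{w}\in\bbQ^n$ and positive integers $a,b$. The base-$4$ expansion writes
$ab$ as a sum of $O(1+\log ab)$ powers $4^h$, and for each of them we take the
vector $2^h\mat{w}/b$. If $\mat{K}^i$ is zero, we take a single zero vector.

Let $\mat{U}$ be the matrix with columns $\mat{u}_v$, and let $\mat{U}[R]$
consist of the columns indexed by $R$. Call $R$ a \emph{transversal} if
$|R\cap V_i|=1$ for all $i$. The Cauchy--Binet formula gives
$\det(\sum_i x_i\mat{K}^i)
 =\sum_{|R|=n}\det(\mat{U}[R])^2\prod_i x_i^{|R\cap V_i|}$,
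and hence\footnote{The corresponding formulas in \cite{CDKSV17,MO21} carry a
factorial. None arises when $D$ is defined as a coefficient, and a known factor
does not affect AP-reducibility.}
\begin{align}\label{eq:D}
  D(\mat{K}^1,\dots,\mat{K}^n)=\sum_{R\text{ transversal}}\det(\mat{U}[R])^2.
\end{align}
Form $G$ by placing a path $P_i$ on each set $V_i$ and joining a new vertex $r$
to every other vertex $v$ by a spoke, which we identify with $v$. Let $\mat{A}$
be block diagonal, equal to $\mat{U}^\top\mat{U}$ on the spokes and to $\mat{I}$
on the path edges. It is rational and positive semi-definite.

\begin{claim}\label{claim:D}
$\ZT(\mat{A},G)=D(\mat{K}^1,\dots,\mat{K}^n)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:D}]
A spanning tree with spoke set $R$ has weight
$\det(\mat{U}[R]^\top\mat{U}[R])$. This vanishes if $|R|>n$, because $\mat{U}$
has $n$ rows. Since $R$ meets all of $V_1,\dots,V_n$, only transversals
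contribute. Each transversal is the spoke set of exactly one spanning tree,
obtained by adding all path edges. Now apply Eq.~\eqref{eq:D}.
\end{proof}

The AP-reduction queries $\ZT(\mat{A},G)$ with the given tolerance and returns
the answer.
\qed

\section{Proof of Theorem~\ref{thm:fo-ap}}\label{sec:fo-ap}

Take $\mat{A}$ and $G=(V,E)$ from Theorem~\ref{thm:st-ap}, and put $k=|V|-1$.
Let $q$ be the product of the (positive) denominators of the entries of
$\mat{A}$, and let $\mat{B}=q\mat{A}$. Then
$N=\ZT(\mat{B},G)=q^kD(\mat{K}^1,\dots,\mat{K}^n)$ is a nonnegative integer.

\begin{framed}
\begin{center}
\textbf{AP-reduction from $D$ to $\ZF$ with tolerance $\epsilon\in(0,1)$.}
\end{center}
\begin{itemize}
  \item \textbf{Step 1.} Put $t=\lceil4\det(\mat{B}+\mat{I})/\epsilon\rceil$.
        Query $\ZF(t\mat{B},G)$ with tolerance $\epsilon/2$, and let $Y$ be the
        answer divided by $t^k$.
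  \item \textbf{Step 2.} Return $0$ if $Y<\frac12$, and $Y/q^k$ otherwise.
\end{itemize}
\end{framed}

Both steps take polynomial time. By Eq.~\eqref{eq:scale}, with probability at
least $\frac34$ we have
\begin{align*}
  \rme^{-\epsilon/2}N\;\le\;Y\;\le\;\rme^{\epsilon/2}(N+\epsilon/4).
\end{align*}
Suppose this holds. If $N=0$, then $Y\le\rme^{1/2}/4<\frac12$, and the output
$0$ is exact. If $N\ge1$, then $Y\ge\rme^{-1/2}>\frac12$ and
$N+\epsilon/4\le\rme^{\epsilon/2}N$. The output $Y/q^k$ is then within a factor
$\rme^{\epsilon}$ of $N/q^k=D(\mat{K}^1,\dots,\mat{K}^n)$.
\qed

\begin{thebibliography}{99}

\bibitem{BCK22}
K.~B\'erczi, G.~Cs\'aji, and T.~Kir\'aly.
On the complexity of packing rainbow spanning trees.
arXiv:2206.11924, 2022.

\bibitem{CDKSV17}
L.~E. Celis, A.~Deshpande, T.~Kathuria, D.~Straszak, and N.~K. Vishnoi.
On the complexity of constrained determinantal point processes.
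In \emph{APPROX/RANDOM}, pages 36:1--36:22, 2017.

\bibitem{CL26}
X.~Chen and K.~Liu.
An FPRAS for counting common bases of two matroids.
arXiv:2610.06724, 2026.

\bibitem{DL92}
P.~Dagum and M.~Luby.
Approximating the permanent of graphs with large factors.
\emph{Theor. Comput. Sci.}, 102(2):283--305, 1992.

\bibitem{DGGJ04}
M.~Dyer, L.~A. Goldberg, C.~Greenhill, and M.~Jerrum.
The relative complexity of approximate counting problems.
\emph{Algorithmica}, 38(3):471--500, 2004.

\bibitem{Edm67}
J.~Edmonds.
Systems of distinct representatives and linear algebra.
\emph{J. Res. Natl. Bur. Stand.}, 71B:241--245, 1967.

\bibitem{Gur05}
L.~Gurvits.
On the complexity of mixed discriminants and related problems.
In \emph{MFCS}, pages 447--458, 2005.

\bibitem{HKL11}
N.~J.~A. Harvey, T.~Kir\'aly, and L.~C. Lau.
On disjoint common bases in two matroids.
\emph{SIAM J. Discrete Math.}, 25(4):1792--1803, 2011.

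\bibitem{KT12}
A.~Kulesza and B.~Taskar.
Determinantal point processes for machine learning.
\emph{Found. Trends Mach. Learn.}, 5(2--3):123--286, 2012.

\bibitem{MO21}
T.~Matsuoka and N.~Ohsaka.
Spanning tree constrained determinantal point processes are hard to
(approximately) evaluate.
arXiv:2102.12646, 2021.

\bibitem{OM21}
N.~Ohsaka and T.~Matsuoka.
Computational complexity of normalizing constants for the product of
determinantal point processes.
arXiv:2111.14148, 2021.

\bibitem{Val79}
L.~G. Valiant.
The complexity of computing the permanent.
\emph{Theor. Comput. Sci.}, 8(2):189--201, 1979.

\end{thebibliography}

\end{document}
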